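# The Price of Adaptivity in Fairness-Aware Online Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness-aware online meta-learning seeks low regret on every time window together with fair predictions on every task. Existing analyses treat the fairness function of a task as known, although the learner only sees a small sample from it. We study fairness on the task populations, when tasks change arbitrarily and each reveals $n$ query examples. For every fairness criterion, we show that the best possible violation is determined, up to a logarithmic factor, by a testing modulus evaluated at the learner's reaction time. For demographic parity with tolerance $\epsilon$, we find the trade-off up to absolute constants for all but extreme reaction times. Up to logarithms, the optimal violation of exact parity over $T$ rounds is $T^{3/4}/\sqrt n$ under static regret $\sqrt T$. It is $T^{7/8}/\sqrt n$ under regret $\sqrt T$ on every window, and $T/\sqrt n$ under strongly adaptive regret. A positive tolerance leaves an irreducible violation of order $\epsilon/n^2$ per task. In general, batches of bounded size permit sublinear regret and violation exactly when fairness is defined by polynomial equalities. A dimension-free gradient algorithm attains the optimal rates for fixed $n$ in convex problems.

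## 1 Introduction

A lender that updates its model every week wants two things. When conditions change, the model should become accurate again quickly. Each week's model should also treat protected groups alike in that week's population. Zhao et al. [1] expressed these goals as strongly adaptive regret under long-term fairness constraints (FairSAR). On windows of length $\tau$, they state bounds of $O((\tau\log T)^{1/2})$ for regret and $O((\tau T\log T)^{1/4})$ for violation.

Their analysis identifies a task with its observed batch. But $n$ examples reveal a disparity only to within about $1/\sqrt n$, and the next task may be unrelated. This leaves two basic questions. How fair can a learner be on the populations behind the batches? How much of that fairness must it give up in order to adapt?

We answer both in terms of the *reaction time* $R$, the regret that the learner may incur on a window beyond the usual square-root term. Such a learner must adopt an accurate predictor within $O(R)$ rounds whenever that predictor could be fair. It can therefore avoid only the unfairness that a test on about $R$ tasks can detect. We prove that it can avoid essentially all of that unfairness, while choosing among many predictors against an adaptive adversary.

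The contributions are as follows.

- **Every criterion.** We characterize the trade-off by a testing modulus (Theorem 1) and determine which criteria allow sublinear violation (Corollary 1). The algorithm needs no convexity, no strictly fair predictor and no bound on how much tasks change.
- **Demographic parity.** We evaluate the trade-off in closed form, with upper and lower bounds that match up to constants (Theorem 2). In particular, strongly adaptive regret forces linear violation on the populations.
- **Convex problems.** We give a version with $O(\log T)$ gradient-descent experts and dimension-free guarantees (Theorem 3).

## 2 Related Work

**Changing environments in online learning.** Adaptive and strongly adaptive regret were introduced in [4, 5]. Without constraints, adaptivity costs only logarithmic factors. Blum et al. [6] show that shifting regret can be incompatible with equalized error rates. Our obstruction is statistical, and we determine its size. Our expert weights combine second-order updates [18, 19] with fixed share [20]. Our multiplier saves part of its gains at each new maximum, in the spirit of [21].

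**Fairness-aware online learning.** Long-term constraints go back to [7], and [1, 2] combine them with online meta-learning [3]. For adversarial constraints observed exactly, static regret and violation can both be $\tilde O(\sqrt T)$ [8]. Results for noisy constraints assume a fixed distribution [9], limit the total change [10], or let violations cancel over time [11].

The closest work is by Aggarwal [11]. With Gaussian noise of level $\sigma\le1$, he proves that the larger of static regret and uncancelled violation is $\Omega(\sigma T(\log\log T/\log T)^2)$. He gives no matching algorithm and does not consider regret on windows. His lower bound matches moments at Chebyshev nodes, as ours does. In our sampling model, his rate appears at $\epsilon=\sigma=1/\sqrt n$ when $n\ge\log T$. Larger tolerances give the higher rate $\sigma T/\log^{3/2}T$, and both rates are attained.

**Testing and duality.** Moduli of continuity and their duals are classical in estimation [12, 13]. The exponent $1/4$ comes from Ingster's testing theory [14]. Polynomial approximation and moment matching are standard for nonsmooth functionals [15], and related testing problems are studied in [16, 17].

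Our contribution is to show that these testing quantities govern adaptive constrained learning in both directions, and to evaluate the one that fairness requires.

## 3 Preliminaries

### 3.1 Notations

We write $[T]=\{1,\dots,T\}$ with $T\ge2$, and $[x]_+=\max\{x,0\}$. A *window* is an interval $I=[t_1,t_2]\subseteq[T]$. The letters $c,C$ denote positive absolute constants. $\mathsf T_k$ and $\mathsf U_k$ are the Chebyshev polynomials of the first and second kind.

### 3.2 Fairness-Aware Constraints

Applying a predictor to one observation produces a *record* in a finite set $\mathcal X$, such as the triple (group, label, prediction). A task and a predictor thus determine a law $\nu$ on $\mathcal X$.

**Definition 1 (Fairness criterion).** A criterion is a continuous function $v$ from laws on $\mathcal X$ to $[0,1]$. A law is *fair* if $v(\nu)=0$. We assume that both fair and unfair laws exist.

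Our main example is the *difference of demographic parity* (DDP). An observation is a pair of independent individuals, one from each group $s\in\{0,1\}$, with features $\mathbf e^0,\mathbf e^1$. A predictor $h$ with values in $[0,1]$ has gap $\mu=\mathbb E[h(\mathbf e^1)-h(\mathbf e^0)]$. Its record is a random sign with conditional mean $h(\mathbf e^1)-h(\mathbf e^0)$, and
$$v=[\,|\mu|-\epsilon\,]_+,\qquad 0\le\epsilon\le 1/2 .$$
Drawing the pairs from the positive class gives equality of opportunity.

### 3.3 Fairness-Aware Online Learning

There are $N$ *candidates*. Each is an arbitrary rule that turns past data and a support set into a predictor, for example an initialization followed by a base learner. At round $t$:

- **Step 1.** The adversary, knowing the past, picks a task distribution.
- **Step 2.** A support set is drawn, and candidate $i$ produces a predictor $h_{t,i}$. For DDP the support set has $2n$ observations, of which $n$ are held out from the candidates.
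- **Step 3.** The learner picks a distribution $p_t$ on $[N]$ and deploys a predictor drawn from it.
- **Step 4.** A query set of $n$ fresh i.i.d. observations is revealed. It gives each candidate $n$ records and a loss $\hat f_t(i)\in[0,1]$.

Let $\mathbb E_t$ condition on everything before Step 4. Put $f_t(i)=\mathbb E_t\hat f_t(i)$, and let $v_t(i)$ be the value of $v$ at the record law of $h_{t,i}$. The learner observes neither quantity.

## 4 Methodology

### 4.1 Settings and Problem Formulation

Define
$$\mathrm{Reg}_I(i)=\sum_{t\in I}\big(\langle p_t,f_t\rangle-f_t(i)\big),\qquad \mathrm{Vio}_I=\sum_{t\in I}\langle p_t,v_t\rangle .$$
Candidate $i$ is *fair on $I$* if $v_t(i)=0$ for all $t\in I$. Unfairness on one task cannot be offset on another.

Fix a failure probability $\delta\in(0,1)$ and put $\Gamma=\log(5NT^3/\delta)$. For a reaction time $R\in[\Gamma,T]$, we require
$$\mathrm{Reg}_I(i)\le C\big(R+\sqrt{\Gamma|I|}\big)\quad\text{for every window $I$ and every $i$ fair on $I$.}\tag{1}$$
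Since regret is at most $|I|$, the case $R=\Gamma$ is strongly adaptive regret. The algorithm uses $\kappa=\Gamma/R\in[1/T,1]$.

### 4.2 The Testing Modulus and Scores

Priors on record laws are finitely supported. For a prior $\pi$, let $\pi^{(n)}$ be the law of $n$ i.i.d. records from a single $\nu\sim\pi$. Le Cam's divergence is
$$D(P,Q)=\sum_x\frac{(P(x)-Q(x))^2}{P(x)+Q(x)}=\max_{|\phi|\le1}\big\{\mathbb E_P[2\phi-\phi^2]-\mathbb E_Q[2\phi+\phi^2]\big\}.\tag{2}$$

**Definition 2 (Testing modulus).**
$$\omega_n(\kappa)=\sup\big\{\mathbb E_\pi v:\ D(\pi^{(n)},\pi_0^{(n)})\le\kappa\ \text{ for some prior $\pi_0$ on fair laws}\big\}.$$

This is the largest average unfairness that can be mistaken for fairness over about $1/\kappa$ tasks. Duality turns it into a statistic.

**Lemma 1 (Score).** For every $\kappa\in(0,1]$ there is $z:\mathcal X^n\to[-\frac14,\frac14]$ such that
$$\mathbb E_\nu[z+z^2]\le0\ \text{ for fair }\nu,\qquad \mathbb E_\nu[z-z^2]\ge\frac{\kappa}{24}\Big(\frac{v(\nu)}{\omega_n(\kappa)}-3\Big)\ \text{ for all }\nu .$$
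Moreover, $\omega_n(a\kappa)\le a\,\omega_n(\kappa)$ for $a\ge1$.

The terms $z^2$ pay for both the sampling noise and the second-order regret of the experts.

### 4.3 The Algorithm

Let $H$ be the set of powers of two in $[1/(24T),1/4]$, and put $\beta=1/(96\Gamma)$. An *expert* is a pair $(i,\eta)\in[N]\times H$.

**Algorithm 1.** Start with $w_1\equiv1$, $\lambda_1=1/T$ and $M_1=1$. At round $t$:

1. Choose a set $A_t\ni1$ of admitted candidates, by default $[N]$. Expert $(i,\eta)$ is *active* if $i\in A_t$ and $\eta\lambda_t\le1/12$.
2. Play $p_t(i)\propto\sum_{\eta:\,(i,\eta)\text{ active}}\eta\,w_t(i,\eta)$.
3. Let $Z_t(i)$ be the score $z$ of the records of $i$, and let $\bar Z_t=\langle p_t,Z_t\rangle$. Put
$$r_t(i)=\langle p_t,\hat f_t\rangle-\hat f_t(i)+\lambda_t\big(\bar Z_t-Z_t(i)\big),\qquad Y_t=\bar Z_t-\bar Z_t^2/4 .$$
4. Set $w_{t+1}(i,\eta)=1+w_t(i,\eta)\big(1+\eta\,r_t(i)\mathbf 1\{(i,\eta)\text{ active}\}\big)$.
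5. Put $\tilde\lambda_t=\lambda_t(1+\beta Y_t)$ and $o_t=[\tilde\lambda_t-M_t]_+$. Set
$$\lambda_{t+1}=\max\{1/T,\ \tilde\lambda_t-o_t\},\qquad M_{t+1}=\min\{1/\kappa,\ M_t+o_t\}.$$

We always have $1/T\le\lambda_t\le M_t\le1/\kappa\le T$, so some expert is active. The ceiling $1/\kappa$ limits the regret that an earlier environment can impose on a later one.

For DDP we add a screening step. The set $A_t$ contains candidate 1 and every candidate whose $n$ held-out records have mean at most $\epsilon+\sqrt{2\Gamma/n}$ in absolute value. The score is that of the criterion $\min\{v,B\}$, where $B=2\sqrt{2\Gamma/n}$.

### 4.4 A Gradient-Based Version

Suppose that the learner instead picks a parameter $\theta_t$ in a convex set $\Theta$. Let the $j$-th query pair give an estimate $X_{t,j}(\theta)$ of the gap $\mu_t(\theta)$ after adaptation.

Fix an integer $1\le m\le n/2$. Write $X_j=X_{t,j}(\theta_t)$ and $\alpha_j=\epsilon\cos(j\pi/m)$, and define
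$$\hat g_t(\theta)=4^{-m}\Big(2X_{2m-1}X_{t,2m}(\theta)-X_{2m-1}X_{2m}-\epsilon^2\Big)\prod_{j=1}^{m-1}(X_{2j-1}-\alpha_j)(X_{2j}-\alpha_j).\tag{3}$$
The product acts as a task-specific multiplier. It may be negative, but its mean is not.

**Algorithm 2.** Keep one point $x_t^\eta\in\Theta$ and one weight $w_t(\eta)$ for each $\eta\in H$. Expert $\eta$ is active if $\eta\lambda_t\le1/12$. Play the average $\theta_t$ of the active points with weights proportional to $\eta w_t(\eta)$. With $\mathbf a_t=\nabla\hat f_t(\theta_t)+\lambda_t\sqrt\kappa\,\nabla\hat g_t$, set
$$x_{t+1}^\eta=\Pi_\Theta(x_t^\eta-\eta\mathbf a_t),\qquad r_t(\eta)=\langle\mathbf a_t,\theta_t-x_t^\eta\rangle,\qquad Y_t=\sqrt\kappa\,\hat g_t(\theta_t)-\kappa/8 .$$
The initialization and steps 4 and 5 are those of Algorithm 1, with $N=1$.

## 5 Analysis

Proofs are in the appendices. Theorems 1 and 2 use one assumption, which a constant predictor satisfies for the usual parity criteria.

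**Assumption 1.** Candidate 1 is fair on every task.

**Theorem 1 (Every criterion).**

(a) With probability at least $1-\delta$, Algorithm 1 satisfies (1), and for every window $I$,
$$\mathrm{Vio}_I\le C\,\omega_n(\Gamma/R)\,\big(|I|+R\log T\big).$$
On windows that start at round 1, the term $R$ can be dropped from (1).

(b) Consider the protocol without support sets, with two candidates and arbitrary record laws and losses. Fix a window $I$ of length $\tau$. Suppose a learner always has expected regret at most $\tau/4$ against candidates fair on $I$. Then on some instance with i.i.d. tasks, which does not depend on the position of $I$,
$$\mathbb E\,\mathrm{Vio}_I\ge\tfrac\tau4\,\omega_n\big(\tfrac1{16\tau}\big).$$

For $\delta\le1/8$, guarantee (1) implies the hypothesis of (b) when $\tau$ is a large constant multiple of $R$. By Lemma 1, the two violation rates then differ by a factor $O(\Gamma)$.

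**Corollary 1 (Which criteria are attainable).** In the setting of Theorem 1(b), some fixed $n$ permits $o(T)$ expected regret and violation on $[T]$ if and only if the fair laws are the common zeros of a family of polynomials.

Exact demographic parity, equalized odds and predictive parity are polynomial equalities after clearing denominators. A criterion whose fair set has interior, such as the 80% rule, is not.

For DDP we can evaluate the trade-off. Put $L=\log(e/\kappa)$ and $\psi(x)=\operatorname{arccosh}(1+x)$, and define
$$\rho(\kappa)=\frac{\kappa^{1/4}}{\sqrt n}+\frac{\epsilon}{K^2},\qquad K=\min\Big\{n,\ \max\Big\{1,\ \frac{L}{\psi(\sqrt{L/n}/\epsilon)}\Big\}\Big\},\tag{4}$$
with $K=1$ when $\epsilon=0$. Multiplying $\kappa$ by a constant changes $\rho$ by at most a constant factor. Three regimes are
$$\rho\asymp\frac{\kappa^{1/4}}{\sqrt n}\ \text{ if }\epsilon\le\frac{\kappa^{1/4}}{\sqrt n},\qquad \rho\asymp\frac1{\sqrt n\,L^{3/2}}\ \text{ if }\epsilon\ge\sqrt{\frac Ln},\qquad \rho\to\frac{\epsilon}{n^2}\ \text{ as }\kappa\to0 .$$

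**Theorem 2 (Demographic parity).** Let $n\ge2$.

(a) With probability at least $1-\delta$, Algorithm 1 with screening has the regret bounds of Theorem 1(a), and for every window $I$,
$$\mathrm{Vio}_I\le C\big(\rho(\kappa)+\kappa\sqrt{\Gamma/n}\big)\big(|I|+R\log T\big),\qquad\kappa=\Gamma/R .$$
If $R\ge\Gamma^{5/3}$, the term $\kappa\sqrt{\Gamma/n}$ is at most $\rho(\kappa)$.

(b) Let $\delta\le10^{-4}$, $\tau\le T$ and $\kappa=\min\{1,\log(1/\delta)/(2\tau)\}$. Allow the learner to see all $3n$ observations of a round first, and then to deploy any deterministic classifier of the features, drawn at random. Suppose that on every instance with two candidates, on each window of length $\tau$, its regret against fair candidates is at most $\tau/10$ with probability at least $1-\delta$. Then on some instance with i.i.d. tasks and group-balanced classification error as the loss,
$$\mathbb E\,\mathrm{Vio}_{[T]}\ge c\,T\rho(\kappa).$$
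For predictors with values in $[0,1]$, the same holds with $\tau/10$ replaced by $c\tau\rho/(\rho+\epsilon)$. If $1+T/\tau$ candidates are allowed, it suffices that the regret bound hold against candidates fair on all of $[T]$.

**Discussion of the bounds.** Let $n$ and $N$ be at most polynomial in $T$, and take $\delta=1/(nNT)$, so that $\log(1/\delta)\asymp\Gamma$. For $\Gamma^{5/3}\le R\le cT/\log T$, the minimax violation subject to (1) is then
$$\Theta\big(T\rho(\Gamma/R)\big).$$
For smaller $R$, the bounds differ by at most a factor $O(\sqrt\Gamma)$. Table 1 lists special cases. Its first row uses $R=T/\log T$ in (a) and $\tau=T$ in (b).

**Table 1.** Minimax violation over $T$ rounds.

| Regret, up to logarithms | $\epsilon=0$ | $\epsilon\ge\sqrt{\log(eT)/n}$ | $n$ and $\epsilon>0$ fixed, $T\to\infty$ |
|---|---|---|---|
| $\sqrt T$ on $[T]$ only | $\tilde\Theta(T^{3/4}/\sqrt n)$ | $\Theta\big(T/(\sqrt n\log^{3/2}T)\big)$ | $\Theta(\epsilon T/n^2)$ |
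| $\sqrt T$ on every window | $\tilde\Theta(T^{7/8}/\sqrt n)$ | $\Theta\big(T/(\sqrt n\log^{3/2}T)\big)$ | $\Theta(\epsilon T/n^2)$ |
| $\sqrt{\tau}$ on every window of length $\tau$ | $\tilde\Theta(T/\sqrt n)$ | $\tilde\Theta(T/\sqrt n)$ | $\tilde\Theta(T/\sqrt n)$ |

Regret $O(\sqrt{\tau\log T})$ on every window, at this confidence, forces violation $\Omega(T/\sqrt n)$. When $\epsilon\le c/\sqrt n$, the signed sum $\sum_t(|\mu_t|-\epsilon)$ used in [1] is then linear as well. So the FairSAR guarantee cannot hold for population constraints in this range. The hard instance has i.i.d. tasks: the learner pays for being ready to adapt even if no change occurs.

**Assumption 2 (Convex setting).** The set $\Theta\subset\mathbb R^d$ is closed and convex, with diameter at most 1. The query loss $\hat f_t:\Theta\to[0,1]$ is convex, with subgradients of norm at most 1. Under $\mathbb E_t$, the functions $X_{t,j}:\Theta\to[-1,1]$ are i.i.d. and affine, with mean $\mu_t$ and gradients of norm at most 1.

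After scaling, this covers bounded linear models with the linearized DDP of [1], adapted by gradient steps on a squared loss. Regret and violation are evaluated at $\theta_t$.

**Theorem 3 (Gradient algorithm).** Fix $u\in\Theta$. Under Assumption 2, with probability at least $1-\delta$, the following hold on every window $I$ on which $u$ is fair. Algorithm 2 has the regret bounds of Theorem 1(a) against $u$. With $\ell=|I|+R\log T$,
$$\mathrm{Vio}_I\le C\kappa^{1/4}\ell\quad(\epsilon=0,\ m=1),\qquad \mathrm{Vio}_I\le\frac{\epsilon}{2m^2}\Big(|I|+C(4/\epsilon)^{2m}\sqrt\kappa\,\ell\Big)\quad(\epsilon>0).$$
For $\epsilon>0$ and $m=1$, also $\sum_{t\in I}(|\mu_t(\theta_t)|-\epsilon)\le C\sqrt\kappa\,\ell/\epsilon$.

For fixed $n$, the first bound has the optimal dependence on $\kappa$. With $m=\lfloor n/2\rfloor$ and $\kappa\le(\epsilon/4)^{2n}$, the second attains the optimal rate $\epsilon/n^2$.

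**Complexity.** Besides evaluating the candidates, Algorithm 1 takes $O(N\log T)$ operations per round. Its score is computed once, from a convex program. By symmetry, this program has $n+1$ variables for DDP. Algorithm 2 takes $O(\log T)$ projected gradient steps per round.

## 6 Conclusion

When tasks are known only through samples, the fairness of an online learner is limited by what it can test within its reaction time, and this limit is attainable. Adaptivity therefore has a polynomial price under exact parity, and a positive tolerance leaves a residual violation of order $\epsilon/n^2$. Two questions remain. The bounds of Theorem 1 differ by a logarithmic factor. We also do not know an efficient algorithm for convex classes that attains (4) uniformly in $n$.

## A Proof of Theorem 1 and Corollary 1

**Proof of Lemma 1.** Fix a fair law $\nu_*$ and write $\omega=\omega_n(\kappa)$. Mix two priors with the point mass at $\nu_*$, keeping weight $a\le1$ on the originals. This multiplies $\mathbb E_\pi v$ by $a$. Since (2) is jointly convex, it multiplies $D$ by at most $a$.

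This proves the last claim and shows that $\omega>0$. Taking $a=\kappa/D$ when $D>\kappa$, it also gives
$$D(\pi^{(n)},\pi_0^{(n)})\ge\kappa\,(\mathbb E_\pi v/\omega-1)$$
for all priors $\pi$ and all priors $\pi_0$ on fair laws.

The objective in (2), minus $\kappa\mathbb E_\pi v/\omega$, is concave and continuous in $\phi$ on a compact convex set. It is affine in $(\pi,\pi_0)$. By Kneser's minimax theorem we may exchange the maximum and the infimum. Hence one $\phi$ satisfies, for all $\nu$,
$$\mathbb E_\nu[2\phi-\phi^2]-b\ge\kappa\,(v(\nu)/\omega-1),\qquad\text{where } b=\max_{\nu_0\text{ fair}}\mathbb E_{\nu_0}[2\phi+\phi^2].$$

At $\nu_*$ we get $\mathbb E[2\phi+\phi^2]\le b\le\mathbb E[2\phi-\phi^2]+\kappa$. So $\mathbb E_{\nu_*}\phi^2\le\kappa/2$ and $|b+\kappa|\le(2+\sqrt2)\sqrt\kappa$.

Put $z=(2\phi-b-\kappa)/24$. Then $|z|\le1/4$ and $24z^2\le\phi^2+\kappa$. Therefore
$$24(z+z^2)\le2\phi+\phi^2-b,\qquad 24(z-z^2)\ge2\phi-\phi^2-b-2\kappa .$$
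Taking expectations finishes the proof. ∎

The next two lemmas are deterministic and apply to both algorithms.

**Lemma 2 (Experts).** If an expert with rate $\eta$ is active throughout $I$, its increments satisfy $\sum_Ir_t\le\Gamma/\eta+\eta\sum_Ir_t^2$.

*Proof.* We have $|r_t|\le1+\lambda_t/2$, so active experts have $|\eta r_t|\le1/2$. The learner's choice makes $\eta w_tr_t$ sum to zero over the active experts. Hence the total weight is at most $N|H|(T+1)\le e^\Gamma$, using $|H|\le3T$.

All weights are at least 1, so $\prod_I(1+\eta r_t)\le e^\Gamma$. Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

**Lemma 3 (Multiplier).** Suppose $|Y_t|\le2$. Let $I=[t_1,t_2]$, and let $G\ge-|I|$ satisfy
$$G+\sum_I\lambda_tY_t\le\frac{4\Gamma}{\eta}+4\eta|I|\quad\text{for all $\eta\in H$ with }\eta M_{t_2+1}\le\tfrac1{12}.\tag{5}$$
Then
$$G\le192\,\Gamma M_{t_1}+12\sqrt{\Gamma|I|}+2,\qquad \sum_I(Y_t-\beta Y_t^2)\le9\kappa|I|+600\,\Gamma\log T .$$

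*Proof.* Put $O=\sum_Io_t$ and $M=M_{t_2+1}$. Choose $\eta\in H$ at most, and within a factor 2 of, $\min\{1/(12M),\sqrt{\Gamma/|I|}\}$. The right side of (5) is then at most $96\Gamma M+12\sqrt{\Gamma|I|}$.

The floor $1/T$ raises the multiplier by at most $2\beta/T$ per round. So $\beta\lambda_tY_t\ge\lambda_{t+1}-\lambda_t+o_t-2\beta/T$. Summing and substituting in (5),
$$G+96\Gamma O\le96\Gamma(M+\lambda_{t_1})+12\sqrt{\Gamma|I|}+2 .$$
The first claim follows from $M\le M_{t_1}+O$ and $\lambda_{t_1}\le M_{t_1}$. Using instead $M,\lambda_{t_1}\le1/\kappa$ and $G\ge-|I|$ gives
$$96\Gamma O\le9|I|+198\Gamma/\kappa .$$

Next, the update rule gives
$$\log(1+\beta Y_t)\le\log\frac{\lambda_{t+1}}{\lambda_t}+\log\Big(1+\frac{o_t}{M_t}\Big)\le\log\frac{\lambda_{t+1}}{\lambda_t}+\log\frac{M_{t+1}}{M_t}+\kappa o_t .$$
The sum over $I$ is at most $3\log T+\kappa O$. Apply $\log(1+x)\ge x-x^2$, divide by $\beta$, and insert the bound on $O$. ∎

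**Proof of Theorem 1(a).** We use three families of events. Each event fails with probability at most $e^{-\Gamma}$.

*Fair candidates have small scores.* Fix $I,i,\eta$. Put $X_t=Z_t(i)+Z_t(i)^2/4$ and $a_t=\eta\lambda_t\mathbf 1\{v_t(i)=0,\ \eta\lambda_t\le1/12\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$e^{a_tX_t}\le1+a_t\big(Z_t(i)+Z_t(i)^2\big).$$
By Lemma 1, the right side has conditional mean at most 1. Markov's inequality gives
$$\textstyle\sum_Ia_tX_t\le\Gamma .\tag{6}$$

*The learner's score is not too small.* Put $X'_t=\bar Z_t-\bar Z_t^2/3$, so that $X'_t\le Y_t-\beta Y_t^2$. The same inequality gives $e^{-X'_t/2}\le1-(\bar Z_t-\bar Z_t^2)/2$. Hence $\exp\big(\frac12\sum_I(\mathbb E_t[\bar Z_t-\bar Z_t^2]-X'_t)\big)$ has mean at most 1, and
$$\textstyle\sum_I\mathbb E_t[\bar Z_t-\bar Z_t^2]\le\sum_I(Y_t-\beta Y_t^2)+2\Gamma .\tag{7}$$

*Losses concentrate.* By Azuma–Hoeffding, $\mathrm{Reg}_I(i)$ exceeds its empirical version $\widehat{\mathrm{Reg}}_I(i)$ by at most $\sqrt{2\Gamma|I|}$. This is at most $\Gamma/\eta+\eta|I|/2$ for every $\eta>0$.

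There are at most $4NT^3$ events, so all hold with probability at least $1-4\delta/5$.

Let $i$ be fair and admitted throughout $I$, and let $\eta M_{t_2+1}\le1/12$. Then $(i,\eta)$ is active throughout $I$, and
$$\eta\,r_t(i)^2\le3\eta+\tfrac14\lambda_t\big(\bar Z_t^2+Z_t(i)^2\big).$$
Lemma 2 and (6) give $\widehat{\mathrm{Reg}}_I(i)+\sum_I\lambda_tY_t\le2\Gamma/\eta+3\eta|I|$. So (5) holds with $G=\mathrm{Reg}_I(i)$. The regret bounds follow from Lemma 3, because $\Gamma M_{t_1}\le R$, $M_1=1$ and $G\le|I|$.

Candidate 1 qualifies on every window, so the second conclusion of Lemma 3 always holds. Jensen's inequality and Lemma 1 give
$$\mathbb E_t[\bar Z_t-\bar Z_t^2]\ge\frac\kappa{24}\Big(\frac{\langle p_t,v_t\rangle}{\omega_n(\kappa)}-3\Big).$$
Combining these with (7) bounds the violation. ∎

**Proof of Theorem 1(b).** Put $\kappa=1/(16\tau)$. Take priors $\pi,\pi_0$ as in Definition 2 with $\mathbb E_\pi v\ge\omega_n(\kappa)/2$. Candidate 1 has loss 1 and independent records from a fixed fair law. Candidate 2 has loss 0 and record law $\nu_t$.

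Under $\mathbb P$, the laws $\nu_t$ are i.i.d. from $\pi$. Under $\mathbb Q$, those with $t\in I$ are drawn from $\pi_0$ instead.

The squared Hellinger distance $\sum(\sqrt P-\sqrt Q)^2$ is at most $D$ and is subadditive over products. Its square root bounds total variation. So the two laws of the data are within total variation $\sqrt{\tau\kappa}=1/4$.

Under $\mathbb Q$, candidate 2 is fair on $I$, so $\mathbb E_{\mathbb Q}\sum_Ip_t(2)\ge3\tau/4$. Hence $\mathbb E_{\mathbb P}\sum_Ip_t(2)\ge\tau/2$. Under $\mathbb P$, the choice $p_t$ is independent of $\nu_t$, and the claim follows. ∎

**Proof of Corollary 1.** Suppose the fair set is defined by polynomials. Finitely many suffice by Hilbert's basis theorem. Let $q$ be the sum of their squares, and let $n$ be its degree.

Then $q(\nu)$ has a bounded unbiased estimator from $n$ records. So $D\le\kappa$ implies $\mathbb E_\pi q=O(\sqrt\kappa)$. By compactness, for each $\xi>0$ we have $v\le\xi+C_\xi q$ for some $C_\xi$. Thus $\omega_n(\kappa)\to0$, and Theorem 1(a) applies with $R=\sqrt T$ and $\delta=1/T$.

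Otherwise, some unfair $\nu$ is a zero of every polynomial that vanishes on the fair set. For each $n$, the vector $\nu^{\otimes n}$ then lies in the span of $\{\nu_0^{\otimes n}:\nu_0\text{ fair}\}$, since a separating functional would be such a polynomial.

Move the negative terms of this linear combination to the other side and normalize. This gives priors with $D=0$ and $\mathbb E_\pi v>0$. Theorem 1(b) with $\tau=T$ forces linear violation. ∎

## B Proof of Theorem 2

We identify a record law with its mean $\mu$ and put $x=\sqrt{L/n}/\epsilon$. The function $\psi$ is increasing and concave, with $\psi(0)=0$. It satisfies
$$\min\{y,1\}\le\psi(y)^2\le2y,\qquad \log y\le\psi(y)\le\log(2+2y).$$

**Lemma 4 (Upper bound on the modulus).** For $n\ge2$ and $B>0$, the criterion $\min\{v,B\}$ has modulus at most $C(\rho(\kappa)+\kappa B)$.

*Proof.* Let $P=\pi^{(n)}$ and $Q=\pi_0^{(n)}$ satisfy $D(P,Q)\le\kappa$. By Cauchy–Schwarz, every real function $\phi$ satisfies
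$$(\mathbb E_P\phi-\mathbb E_Q\phi)^2\le D(P,Q)\,(\mathbb E_P\phi^2+\mathbb E_Q\phi^2).\tag{8}$$

*Removing distant tasks.* Put $\zeta=\sqrt{8L/n}$. Let $E$ be the event that the sample mean exceeds $\epsilon+\zeta/2$ in absolute value. Hoeffding's inequality gives $Q(E)\le\kappa$, so (8) gives $P(E)\le3\kappa$.

If $|\mu|>\epsilon+\zeta$, then $E$ has probability at least $1/2$. Such values therefore have $\pi$-mass at most $6\kappa$. Move this mass to 0, obtaining $\pi'$ and $P'$. Then $\|P-P'\|_1\le12\kappa$, so (2) gives $D(P',Q)\le37\kappa$. Also
$$\mathbb E_\pi\min\{v,B\}\le6\kappa B+\mathbb E_{\pi'}v .$$
It remains to show that $\mathbb E_{\pi'}v\le C\rho$.

*Unbiased estimators.* For a polynomial $q$ of degree at most $n$, let $\hat q$ be the symmetric multilinear polynomial in the $n$ signs whose diagonal is $q$. Its mean is $q(\mu)$. Expanding it in products of the centered signs gives
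$$\mathbb E_\mu\hat q^2=\sum_j\Big(\frac{q^{(j)}(\mu)}{j!}\Big)^2\frac{(1-\mu^2)^j}{\binom nj}\le\sum_j\Big(\frac{q^{(j)}(\mu)}{j!}\Big)^2\Big(\frac jn\Big)^j.\tag{9}$$

*The case $K<16$.* It suffices to prove $\mathbb E_{\pi'}v\le C(\epsilon+\kappa^{1/4}/\sqrt n)$. If $\epsilon>\sqrt{L/n}$, then $v\le\zeta\le3\epsilon$ on the support of $\pi'$.

Otherwise $|\mu|\le4\sqrt{L/n}$ on both supports. For $q(\mu)=\mu^2$, (9) gives $\mathbb E_\mu\hat q^2\le20L\mu^2/n+4/n^2$. Put $V=\mathbb E_{\pi'}\mu^2$. Either $V\le2\epsilon^2$, or (8) gives
$$V^2/4\le37\kappa\,(30LV/n+8/n^2).$$
In the second case $V\le C\sqrt\kappa/n$, since $\kappa L\le2\sqrt\kappa$. Now use $\mathbb E_{\pi'}v\le\sqrt V$.

*The case $K\ge16$.* Put $k=2\lfloor K/16\rfloor$ and $q(\mu)=\mathsf T_k(\mu/\epsilon)$. Then $K/16\le k\le n$ and $k\psi(x)\le L/8$.

Suppose a complex number $w$ is within distance $y$ of $[-1,1]$. Write $w=\cosh(a+\mathrm ib)$ with $a\ge0$. Then $\cosh a=(|w-1|+|w+1|)/2\le1+y$, so $|\mathsf T_k(w)|\le e^{k\psi(y)}$.

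Let $|\mu|\le\epsilon+\zeta$. The disc of radius $2\sqrt{j/n}$ about $\mu$ lies within distance $(4+j/L)\sqrt{L/n}$ of $[-\epsilon,\epsilon]$. By concavity of $\psi$, we have $|q|\le e^{L/2+j/8}$ on this disc. Cauchy's estimate bounds the $j$-th term of (9) by $4^{-j}e^{L+j/4}$. Hence $\mathbb E_\mu\hat q^2\le5/\kappa$, and (8) gives
$$\mathbb E_{\pi'}q-\mathbb E_{\pi_0}q\le20 .$$
Finally, $q\le1$ on $[-\epsilon,\epsilon]$. Since $k$ is even and $\mathsf T_k$ is convex on $[1,\infty)$ with $\mathsf T_k'(1)=k^2$, we have $q\ge-1+k^2v/\epsilon$ everywhere. So $\mathbb E_{\pi'}v\le22\epsilon/k^2$. ∎

**Lemma 5 (Hard priors).** There is an absolute constant $c_0>0$ with the following property. For every $\kappa\in(0,1]$ there are priors $\pi_0$ on $[-\epsilon,\epsilon]$ and $\pi$ on $[-1,1]$ with
$$\pi\big(|\mu|\ge\epsilon+c_0\rho(\kappa)\big)\ge0.39,\qquad \chi^2\big(\pi^{(6n)}\,\|\,\pi_0^{(6n)}\big)\le\kappa .$$

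*Proof.* *Moment matching.* Let $m\ge1$ be an integer and $0<a\le\epsilon$. Put $y_j=\cos(j\pi/m)$ for $0\le j\le m$, and $y_*=\cosh(1/m)$. Let $l_j$ be the Lagrange coefficients for evaluating at $y_*$ from these nodes. Their signs are $(-1)^j$, so
$$\textstyle\sum_jl_j=1,\qquad\sum_j|l_j|=\mathsf T_m(y_*)=\cosh1 .$$
The measures $\delta_{y_*}+\sum_{j\text{ odd}}|l_j|\delta_{y_j}$ and $\sum_{j\text{ even}}l_j\delta_{y_j}$ have equal moments up to order $m$. Each has mass $(1+\cosh1)/2$.

Normalize both and mix each equally with $\delta_0$. Map them by $y\mapsto\mu_c+ay$, where $\mu_c=\epsilon-a$. This defines $\pi$ and $\pi_0$. The prior $\pi$ puts mass $1/(1+\cosh1)>0.39$ on a point that exceeds $\epsilon$ by at least $a/(2m^2)$. We call the amount by which it exceeds $\epsilon$ the *excess*.

Let $Q_c$ be the law of $6n$ independent signs with mean $\mu_c$. Then $\pi_0^{(6n)}\ge Q_c/2$. Expanding in products of signs centered at $\mu_c$,
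$$\chi^2\le2\sum_{j\le6n}\binom{6n}j\frac{\big(\int(\mu-\mu_c)^j\,d(\pi-\pi_0)\big)^2}{(1-\mu_c^2)^j}\le2\sum_{m<j\le6n}\Big(\frac{53na^2}{j}\Big)^j .$$
Here we used $y_*\le1.55$, $1-\mu_c^2\ge3/4$ and $\binom{6n}j\le(6en/j)^j$. We make two choices of $(m,a)$.

The first is $m=6n$ and $a=\epsilon$. It gives $\chi^2=0$ and excess at least $\epsilon/(72n^2)$.

For the second, put
$$u=\max\{1,x^2\},\qquad a=\tfrac1{20}\sqrt{L/(nu)},\qquad m=\lceil2L/\log(eu)\rceil .$$
For $j>m$, the inequality $\log(eu)\le2\sqrt u$ gives $53na^2/j\le e^{-3/2}(eu)^{-1/2}$. The $j$-th term is thus at most $e^{-L-3j/2}$, and $\chi^2\le\kappa$.

If $x\le1$, the excess is at least $c/(\sqrt nL^{3/2})\ge c\,\epsilon\,\psi(x)^2/(2L^2)$. If $x>1$, then $a=\epsilon/20$ and $m\le5\max\{1,L/\psi(x)\}$. In either case, the better of the two choices has excess at least $c\epsilon/K^2$.

*Small tolerance.* Put $b=\kappa^{1/4}/\sqrt{6n}$. If $\epsilon\le b/2$, take $\pi_0=\delta_0$ and let $\pi$ be uniform on $\pm b$. The excess is at least $b/2\ge c\rho$, and
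$$\chi^2=\tfrac12\big[(1+b^2)^{6n}+(1-b^2)^{6n}\big]-1\le\cosh\sqrt\kappa-1\le\kappa .$$

If $\epsilon>b/2$, moment matching suffices, because $\epsilon/K^2\ge cb$. Indeed, if $\epsilon\le e^{-L/8}/\sqrt n$, then $\psi(x)\ge L/8$ and $K\le8$. Otherwise,
$$\frac{\epsilon}{K^2}\ge\frac{\min\{\epsilon,\sqrt{L/n}\}}{L^2}\ge\frac{e^{-L/8}}{L^2\sqrt n}\ge cb .\qquad∎$$

**Proof of Theorem 2(a).** By Hoeffding's inequality, all held-out means are within $\sqrt{2\Gamma/n}$ of the true gaps, except with probability $2NTe^{-\Gamma}\le\delta/5$. On this event every fair candidate is admitted, and every admitted candidate has $v_t(i)\le B$. So $v$ and $\min\{v,B\}$ give the same violation. Apply the proof of Theorem 1(a) and Lemma 4. ∎

**Proof of Theorem 2(b).** The feature is a bit $\mathbf e$, which is also the label. In the task with parameter $\mu$, it equals 1 with probability $(1+\mu)/2$ in group 1 and $(1-\mu)/2$ in group 0. The $3n$ pairs of a round are equivalent to $6n$ i.i.d. signs with mean $\mu$.

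The candidates are a constant and $h^*(\mathbf e)=\mathbf e$. Any $h:\{0,1\}\to[0,1]$ has balanced error $f=(1-h(1)+h(0))/2$, regardless of $\mu$, and gap $(1-2f)\mu$. In particular, $h^*$ has error 0 and gap $\mu$.

Take the priors of Lemma 5, and call a round *bad* if $|\mu_t|\ge\epsilon+c_0\rho$. On a bad round, a predictor with error $f$ has violation at least
$$c_0\rho\,\big(1-f/(5\alpha)\big).\tag{10}$$
For deterministic classifiers we have $f\in\{0,\frac12,1\}$ and may take $\alpha=1/10$. For general predictors we may take $\alpha=c_0\rho/(10(\epsilon+c_0\rho))$. In both cases the hypothesis bounds the regret by $\alpha\tau$.

Under $\mathbb P$, draw all $\mu_t$ i.i.d. from $\pi$. Fix a window $I$ of length $\tau$. Under $\mathbb Q$, draw those with $t\in I$ from $\pi_0$ instead.

Let $E$ be the event that the learner's total error on $I$, averaged over each round's choice of predictor, exceeds $\alpha\tau$. This event depends only on the data and the learner's random seed. Under $\mathbb Q$, the candidate $h^*$ is fair on $I$, so $\mathbb Q(E)\le\delta$. By Cauchy–Schwarz,
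$$\mathbb P(E)\le\sqrt{(1+\kappa)^\tau\delta}\le\delta^{1/4}\le0.1 .$$
The expected number of bad rounds in $I$ is at least $0.39\tau$. Summing (10) over the bad rounds on the complement of $E$ gives
$$\mathbb E_{\mathbb P}\mathrm{Vio}_I\ge c_0\rho\,\tau\,(0.39-0.1-0.2).$$
Now sum over $\lfloor T/\tau\rfloor$ disjoint windows.

For the last claim, replace $h^*$ by one candidate for each of these windows, equal to $h^*$ on that window and constant elsewhere. Under $\mathbb Q$, the candidate for $I$ is fair on all of $[T]$, and the argument is unchanged. ∎

## C Proof of Theorem 3

The function $\hat g_t$ in (3) is affine, with $|\hat g_t|\le1$ and $\|\nabla\hat g_t\|\le1/2$. Write $\mu=\mu_t(\theta_t)$. By independence of the query pairs,
$$\mathbb E_t\hat g_t(\theta)=4^{-m}\big(2\mu\,\mu_t(\theta)-\mu^2-\epsilon^2\big)\prod_{j<m}(\mu-\alpha_j)^2 .$$
This is nonpositive when $|\mu_t(\theta)|\le\epsilon$.

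Let $u$ be fair on $I$, and let $\eta M_{t_2+1}\le1/12$. Projected gradient descent with constant step $\eta$ has linear regret at most $1/(2\eta)+\frac\eta2\sum_I\|\mathbf a_t\|^2$ on $I$. Adding Lemma 2 and using $\|\mathbf a_t\|^2\le2+\kappa\lambda_t^2/2$, we obtain
$$\sum_I\langle\mathbf a_t,\theta_t-u\rangle\le\frac{\Gamma+1/2}{\eta}+3\eta|I|+\frac\kappa{16}\sum_I\lambda_t .$$
By convexity, the left side is at least $\widehat{\mathrm{Reg}}_I(u)+\sqrt\kappa\sum_I\lambda_t(\hat g_t(\theta_t)-\hat g_t(u))$.

Apply Hoeffding's lemma to $\eta\lambda_t\sqrt\kappa\,\hat g_t(u)\mathbf 1\{u\text{ is fair at }t\}$. Except with probability $e^{-\Gamma}$ for each pair $(I,\eta)$, this gives
$$\sqrt\kappa\sum_I\lambda_t\hat g_t(u)\le\frac\Gamma\eta+\frac{\eta\kappa}2\sum_I\lambda_t^2\le\frac\Gamma\eta+\frac\kappa{24}\sum_I\lambda_t .$$
Losses concentrate as in Appendix A. Since $\frac1{16}+\frac1{24}\le\frac18$, condition (5) holds with $G=\mathrm{Reg}_I(u)$. Lemma 3 gives the regret bounds.

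Since $Y_t^2\le2\kappa$, the second conclusion of Lemma 3 gives $\sqrt\kappa\sum_I\hat g_t(\theta_t)\le10\kappa|I|+600\Gamma\log T$. One more application of Azuma–Hoeffding yields
$$\sum_I\mathbb E_t\hat g_t(\theta_t)\le C\sqrt\kappa\,\ell .\tag{11}$$
At most $4T^3$ events were used, so the total failure probability is below $\delta$.

For $m=1$, the summand in (11) is $(\mu^2-\epsilon^2)/4$. If $\epsilon=0$, Cauchy–Schwarz gives the first violation bound. If $\epsilon>0$, the inequality $|\mu|-\epsilon\le(\mu^2-\epsilon^2)/(2\epsilon)$ gives the signed bound.

For general $m$ and $\epsilon>0$, use
$$\mathsf U_{m-1}(y)=2^{m-1}\prod_{j<m}\big(y-\cos(j\pi/m)\big),\qquad (y^2-1)\,\mathsf U_{m-1}(y)^2=\mathsf T_m(y)^2-1 .$$
These identities give
$$\mathbb E_t\hat g_t(\theta_t)=4(\epsilon/4)^{2m}\big(\mathsf T_m(\mu/\epsilon)^2-1\big)\ge4(\epsilon/4)^{2m}\Big(\frac{2m^2}{\epsilon}[\,|\mu|-\epsilon\,]_+-1\Big).$$
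Substituting in (11) proves the remaining bound. ∎
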